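# Effective Parameters of Layered Ansatzes Grow at a Constant Rate until They Saturate

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational quantum algorithm is usually made more expressive by repeating one layer of its ansatz. We determine what this repetition achieves for every layer made of Clifford gates and independently parameterized Pauli rotations. The rotations split into commuting blocks. We prove that $L$ layers of a block have $\min\{\rho L,D\}$ effective parameters, up to an additive error polynomial in the size of one layer. Here $D$ is the block's share of the dimension of the dynamical Lie algebra, which is usually exponential, and $\rho$ is an integer fixed at polynomial depth. The same $\rho$ governs the rank of the quantum Fisher information. In particular, every universal $n$-qubit ansatz of this kind, with a layer of polynomial size, becomes overparameterized at depth $4^n/\rho\pm\mathrm{poly}(n)$ as a family of unitaries, and at depth $(1+o(1))2^{n+1}/\rho$ on the input $|0^n\rangle$.

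## 1 Introduction

Variational quantum algorithms (VQAs) minimize a cost function over the outputs of a parameterized circuit, called the ansatz. A hardware-efficient ansatz (HEA) [2] repeats a layer of single-qubit rotations and fixed entangling gates such as CX. Its designer has to choose the layer and the number of repetitions.

Wu et al. [1] proposed comparing layers by their number of *effective parameters* per CX gate. They showed that RX rotations with linear CX entanglement never supply more than $O(n^2)$ parameters, whereas for an RX-RZ-CX layer the number of parameters that cannot be merged grows linearly with depth. Merging detects only some redundancies, however. The number of independent parameters is the rank of the Jacobian of the circuit, and a linear relation among its columns may involve exponentially many layers. It is therefore not clear that a layer has a well-defined efficiency at all. It could be efficient at every depth that one can test and wasteful afterwards.

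Simulations suggest that this does not happen. The rank is seen to rise linearly and then stop at a ceiling [3, 4, 6]. The depth at which it stops is the *overparameterization threshold*, and training is observed to become easier there [4]. The general bounds known for this threshold differ by a factor equal to the number of rotations in a layer.

In this paper we close that gap for all layers built from Clifford gates and Pauli rotations. The connectivity, the order of the gates and the rotation axes are arbitrary. Three observations drive the proof. **First**, the gain from one more layer is a nonincreasing integer, so it suffices to estimate an average gain with error less than one. **Second**, the tangent space of any stretch of layers degenerates, with no loss of dimension, to a span of Pauli strings. **Third**, a stretch of fixed polynomial length can steer many such strings into unused directions at once, even when those directions form an exponentially small fraction of the whole space.

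The contributions are the following.

1. We determine the number of effective parameters of every such ansatz at every depth, up to an additive polynomial (Theorem 3.1). Universality is not assumed.
2. We show that the quantum Fisher information gains rank at the same rate, and we find its saturation depth to leading order (Theorem 3.2).
3. We show that deleting the same rotations from each layer removes all but polynomially many redundant parameters (Corollary 3.1). We also give a conditional extension to arbitrary gates (Proposition 3.1).

### 1.1 Related Work

Funcke et al. [5] and Haug, Bharti and Kim [3] measure expressive power by Jacobian rank. Larocca et al. [4] define overparameterization as saturation of the Fisher rank and bound that rank by the dimension of the dynamical Lie algebra. Their evidence on when saturation occurs is numerical, as is that of [3, 6]. Wierichs, Kottmann and Killoran [7] verify optimal rank for a brick wall circuit on at most five qubits. Van de Wetering et al. [11] prove that merging is optimal among a class of affine reparameterizations.

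The closest rigorous results concern the growth of accessible dimension [8, 9, 10]. Their arguments give one new dimension for each suitable repetition of an architecture. For a layer with $r$ rotations and ceiling $D$, this places the threshold between $D/r$ and $D$. We take from [8] the idea of studying the Jacobian at Clifford points, and from [9, 10] the irreducibility argument in Corollary 3.1.

The ceiling itself is described by the theory of Pauli Lie algebras [12, 13, 14]. We use the underlying classification of transvection groups [16–19]. Our main theorem resembles the nondefectivity theorem of Blomenhofer and Casarotti for secant varieties [15]. In their setting a group moves each tangent space freely. In a circuit, moving a tangent space costs layers, and most of our proof goes into bounding that cost.

## 2 Preliminary

### 2.1 Pauli Basics

We identify $n$-qubit Pauli strings, up to phase, with vectors of $\mathbb F_2^{2n}$, so that multiplication becomes addition. We write $p\cdot q=1$ if $p$ and $q$ anticommute, and then call them *neighbors*. Otherwise $p\cdot q=0$. A set of strings is *connected* if its graph of neighbors is connected and has an edge. The *closure* $\overline B$ of a set $B$ is its smallest superset that contains $p+q$ whenever it contains two neighbors $p,q$.

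For $p\ne0$, put $R_p(\theta)=e^{-i\theta p/2}$. Conjugation by $R_p(\pi/2)$ acts on strings, up to sign, as the transvection
$$\tau_p(q)=q+(p\cdot q)\,p .$$

### 2.2 Layered Ansatzes and Effective Parameters

A *layer* consists of Clifford gates and $r$ Pauli rotations. After moving the Clifford gates to the end, it reads $E\,R_{p_r}(\theta_r)\cdots R_{p_1}(\theta_1)$. The depth-$L$ ansatz repeats it $L$ times, with a separate parameter for every rotation. Moving all copies of $E$ to the end leaves rotations about the *axes*
$$p_{t,j}=E^{-t}p_jE^{t},\qquad t=0,1,\dots,\quad j=1,\dots,r .$$
We drop the final factor $E^L$ and the signs of the axes, since neither affects any rank.

List the axes of $L$ layers in order as $q_1,\dots,q_{rL}$, and let $U_k$ be the product of the first $k$ rotations. The *tangent operators* are
$$v_k(\theta)=U_{k-1}^\dagger q_kU_{k-1}=2i\,U_{rL}^\dagger\,\partial_kU_{rL}.$$
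The number of effective parameters is
$$K(L)=\max_\theta\ \dim\operatorname{span}_{\mathbb R}\{v_k(\theta)\}.$$
The maximum is attained for almost every $\theta$ and equals the dimension of the set of reachable unitaries.

For an input state $\sigma$, put $\varphi(O)=i[O,|\sigma\rangle\langle\sigma|]$ and
$$K_\sigma(L)=\max_\theta\ \dim\operatorname{span}_{\mathbb R}\{\varphi(v_k(\theta))\}.$$
The quantum Fisher information matrix is a constant multiple of the Gram matrix of the $\varphi(v_k)$, so $K_\sigma(L)$ is its generic rank.

Let $\mathcal P$ be the closure of the set of all axes. Its real span $\mathfrak g$ is the dynamical Lie algebra, up to a factor $i$, and contains every $v_k$. Hence
$$K(L)\le D:=|\mathcal P|,\qquad K_\sigma(L)\le D_\sigma:=\dim\varphi(\mathfrak g).$$
The ansatz is *connected* if its set of axes is connected. It is *universal* if $D=4^n-1$.

## 3 Expressive Power of Layered Ansatzes

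Throughout this section, $\Delta$ denotes a sufficiently large fixed polynomial in $n$ and $r$. It depends on neither the layer nor the depth.

### 3.1 Effective Parameters of an Arbitrary Ansatz

We first divide the positions $1,\dots,r$ into *blocks*. A position is *central* if its axes commute with all axes. Join two noncentral positions when some axis of one anticommutes with some axis of the other. Each component of the resulting graph is a block. Its *capacity* is the size of the closure of its axes.

Each central position $j$ is a block by itself. Its capacity is $0$ if $p_j$ equals an earlier $p_{j'}$. Otherwise it is the least $t\ge1$ with $p_{t,j}\in\{p_1,\dots,p_r\}$.

**Theorem 3.1 (Growth law).** *Let a layered ansatz have blocks of capacities $D_1,D_2,\dots$. Then $D=\sum_iD_i$ and $K=\sum_iK_i$, where for each $i$ there is an integer $1\le\rho_i\le r$ such that*

1. *$|K_i(L)-\min\{\rho_iL,D_i\}|\le\Delta$ for every $L$;*
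2. *$K_i(L)-K_i(L-1)=\rho_i$ whenever $\Delta\le L\le D_i/\rho_i-\Delta$;*
3. *$K_i(L)=D_i$ whenever $L\ge D_i/\rho_i+\Delta$.*

*In particular, the least depth with $K(L)=D$ is within $\Delta$ of $\max_iD_i/\rho_i$.*

*Proof.* See Appendix A.5. ∎

Thus a block acquires no new kind of redundancy between a polynomial initial stretch and a polynomial final stretch. A connected ansatz has one block, and we call its $\rho$ the *rate* of the ansatz.

### 3.2 Effective Parameters on an Input State

A stabilizer state is *admissible* if it is not an eigenvector of any nonidentity string that is a product of axes and commutes with all axes. If $\mathfrak g$ is simple and acts irreducibly, then the ansatz is connected and every stabilizer state is admissible. This covers all universal ansatzes, as well as real ansatzes generating $\mathfrak{so}(2^n)$ with $n\ge3$.

**Theorem 3.2 (Fisher rank).** *Let the ansatz be connected with rate $\rho$, and let $\sigma$ be admissible. For every $L$, with $x=\min\{\rho L,D_\sigma\}$,*
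$$x-\Delta x^{3/4}\le K_\sigma(L)\le x+\Delta .$$
*Moreover, $K_\sigma(L)=D_\sigma$ for all $L\ge D_\sigma/\rho+\Delta D_\sigma^{3/4}$.*

*Proof.* See Appendix A.6. ∎

A universal ansatz has $D_\sigma=2^{n+1}-2$. If $r=\mathrm{poly}(n)$, its overparameterization threshold on $|0^n\rangle$ is therefore $(1+o(1))2^{n+1}/\rho$.

### 3.3 An Efficient Version of Every Connected Ansatz

Redundant rotations can always be deleted one at a time. The growth law shows that a single deletion pattern, fixed at polynomial depth, does almost all of this work.

**Corollary 3.1.** *Let the ansatz be connected, with $D\ge2\rho\Delta$. There are $r-\rho$ positions whose rotations can be deleted from every layer after the first $\Delta$ without changing the Zariski closure of the reachable set at any depth. The resulting ansatz attains rank $D$ with $D+\mathrm{poly}(n,r)$ parameters. On an admissible input it attains rank $D_\sigma$ with $D_\sigma+\mathrm{poly}(n,r)D_\sigma^{3/4}$ parameters.*

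*Proof.* See Appendix A.7. ∎

### 3.4 Other Gates in the Layer

The definition of $K(L)$ as a generic Jacobian rank also makes sense with non-Clifford entanglers, or with parameters shared within a layer.

**Proposition 3.1.** *Let the layer be any analytic map $\mathbb R^r\to SU(N)$, where $N=2^n$. Suppose that the unitaries reachable with $\ell_0$ layers carry a probability measure for which $\mathbb E\,[g^{\otimes4}\otimes\bar g^{\otimes4}]$ is within $N^{-3}$ of its Haar value in operator norm. Then for some integer $\rho\ge1$ and all $L$,*
$$|K(L)-\min\{\rho L,N^2-1\}|=O(r^2\ell_0N^{3/2}).$$

*Proof.* See Appendix A.8. ∎

Local random circuits of polynomial size meet this moment condition [24]. So $\ell_0$ is polynomial for any ansatz that simulates circuits of two-qubit gates with polynomial overhead.

## 4 Evaluation

We apply the results analytically to three kinds of layer.

**RX-CX with linear entanglement.** All positions are central. The CX chain acts on $X$-strings as $(1+\mathsf N)^{\pm1}$, where $\mathsf N$ shifts qubit $i$ to qubit $i-1$. The orbit of $X_i$ has length $2^{\lceil\log_2(i+1)\rceil}$, and different qubits have disjoint orbits. Central blocks contribute no error term (Appendix A.5), so
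$$K(L)=\sum_{i=0}^{n-1}\min\{L,\,2^{\lceil\log_2(i+1)\rceil}\}.$$
The per-qubit upper bounds of [1] are therefore attained.

**Free fermions.** Take $E=I$ and the axes $X_1,Z_1Z_2,X_2,\dots,X_n$, in this order. A layer acts as one sweep of Givens rotations in $SO(2n)$, and successive layers add $2n-1,2n-2,\dots,1$ dimensions. Some polynomial error term is thus necessary in Theorem 3.1.

**Universal HEAs.** Consider a universal layer of polynomial size, with single-qubit rotations and $m$ CX gates. Saturation takes $(1+o(1))(m/\rho)4^n$ CX gates for unitaries and $(1+o(1))(m/\rho)2^{n+1}$ for states. The single ratio $\rho/m$ determines both costs, which justifies the figure of merit proposed in [1].

This ratio has to be defined by rank. Since $K(L)\le3n+4mL$ [23], we have $\rho\le4m$ for large $n$. The merging count in [1] is $4n-3$ per $n-1$ CX gates, so it overestimates the rank of deep RX-RZ-CX circuits.

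## 5 Discussion

**The last layers.** We have not optimized the degree of $\Delta$. We do not prove that the slope stays equal to $\rho$ up to the final layer. The error $\Delta x^{3/4}$ for states may also be reducible to a polynomial.

**The value of the rate.** The theorems reduce a question about exponential depth to one increment at polynomial depth. They do not give a formula for that increment.

**Reaching every target.** At saturation the reachable set has nonempty interior in the relevant group or orbit. Whether it is the whole group or orbit is a separate question [7].

## 6 Conclusion

Each block of a layered ansatz of Clifford gates and Pauli rotations gains effective parameters at a constant integer rate, from polynomial depth until polynomially many layers before saturation. For connected ansatzes the same rate controls the Fisher rank on admissible inputs. The efficiency of a layer is therefore well defined, and together with the ceiling it determines the overparameterization threshold.

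## References

1. A. Wu, G. Li, Y. Wang, B. Feng, Y. Ding, Y. Xie. Towards efficient ansatz architecture for variational quantum algorithms. arXiv:2111.13730.
2. A. Kandala et al. Hardware-efficient variational quantum eigensolver for small molecules and quantum magnets. *Nature* 549 (2017).
3. T. Haug, K. Bharti, M. S. Kim. Capacity and quantum geometry of parametrized quantum circuits. arXiv:2102.01659.
4. M. Larocca, N. Ju, D. García-Martín, P. J. Coles, M. Cerezo. Theory of overparametrization in quantum neural networks. arXiv:2109.11676.
5. L. Funcke, T. Hartung, K. Jansen, S. Kühn, P. Stornati. Dimensional expressivity analysis of parametric quantum circuits. arXiv:2011.03532.
6. H. Hashimoto et al. Comprehensive numerical studies of barren plateau and overparametrization in variational quantum algorithm. arXiv:2602.03291.
7. D. Wierichs, K. Kottmann, N. Killoran. Unitary synthesis with optimal brick wall circuits. arXiv:2511.16736.
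8. J. Haferkamp et al. Linear growth of quantum circuit complexity. *Nature Physics* 18 (2022).
9. Z. Li. Short proofs of linear growth of quantum circuit complexity. arXiv:2205.05668.
10. R. Brylinski, J.-L. Brylinski. A remark on the Brown–Susskind conjecture. arXiv:2609.23221.
11. J. van de Wetering, R. Yeung, T. Laakkonen, A. Kissinger. Optimal compilation of parametrised quantum circuits. arXiv:2401.12877.
12. G. Aguilar, S. Cichy, J. Eisert, L. Bittel. Full classification of Pauli Lie algebras. arXiv:2408.00081.
13. R. Gargiulo, P. Herringer, R. Zeier. From Pauli strings to quantum dynamics: a unified characterization. arXiv:2606.09773.
14. O. Zang, D. Juteau, T. Quertier, G. Barrué. Dynamical Lie algebras for fixed-gate quantum ansätze. arXiv:2610.13709.
15. A. T. Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv preprint (2023).
16. W. A. M. Janssen. Skew-symmetric vanishing lattices and their monodromy groups. *Math. Ann.* 266 (1983).
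17. R. Brown, S. P. Humphries. Orbits under symplectic transvections I, II. *Proc. London Math. Soc.* 52 (1986).
18. A. I. Seven. Orbits of groups generated by transvections over $\mathbb F_2$. *J. Algebraic Combin.* 21 (2005).
19. H. Cuypers. Line graphs of multi-graphs and the forbidden graph $E_6$. arXiv preprint (2021).
20. L. Babai, E. Szemerédi. On the complexity of matrix group problems I. *FOCS* (1984).
21. L. Babai. Local expansion of vertex-transitive graphs and random generation in finite groups. *STOC* (1991).
22. J. L. Carter, M. N. Wegman. Universal classes of hash functions. *J. Comput. System Sci.* 18 (1979).
23. V. Shende, I. Markov, S. Bullock. Minimal universal two-qubit controlled-NOT-based circuits. *Phys. Rev. A* 69 (2004).
24. F. Brandão, A. Harrow, M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Commun. Math. Phys.* 346 (2016).
25. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*, Chapter 5. Cambridge University Press (2019).

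## Appendix A: Proofs of the Results in Section 3

### A.1 From Average Gain to Exact Slope

**Lemma A.1.** *For any nonconstant analytic layer with $r$ parameters, the increments $\delta_L=K(L)-K(L-1)$ are nonincreasing. Suppose that $K\le D$ and that, with $\ell=r\ell_0$,*
$$K(L+\ell_0+\ell)\ge K(L)+K(\ell)\quad\text{whenever } D-K(L)\ge d_0. \tag{1}$$
*Then for some integer $1\le\rho\le r$ and all $L$, we have $|K(L)-\min\{\rho L,D\}|\le d_0+r\ell$.*

*Proof.* At a generic point, the tangent operators of any $k$ consecutive layers have rank $K(k)$. Apply submodularity of rank to the first $L$ and the last $L$ of $L+1$ layers. This gives $K(L+1)+K(L-1)\le2K(L)$.

If $D\le d_0+r\ell$, take $\rho=1$. Otherwise (1) applies at $L=\ell$, so $K$ still grows after depth $\ell$ and $\rho:=\delta_\ell\ge1$. By concavity, $K(\ell)\ge\rho\ell$ and $K(L)\le\rho L+r\ell$. Whenever $D-K(L)\ge d_0$, concavity and (1) give
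$$\delta_{L+1}\ge\frac{\rho\ell}{\ell+\ell_0}=\rho-\frac{\rho}{r+1}>\rho-1 .$$
Since $\delta_{L+1}$ is an integer, it is at least $\rho$. Hence $K(L)\ge\min\{\rho L,D-d_0\}$. ∎

### A.2 The Strings of a Connected Ansatz

In A.2–A.4 the ansatz is connected. Put $\nu=4n^2$. Let $V$ be the $\mathbb F_2$-span of $\mathcal P$, and let $V_0=V\cap V^\perp$.

For a set $B$ of strings, let $\Gamma_B=\langle\tau_b:b\in B\rangle$. This is a group of $2n\times2n$ binary matrices, so $|\Gamma_B|\le2^\nu$. The identity $\tau_{\gamma p}=\gamma\tau_p\gamma^{-1}$ shows that $\overline B=\Gamma_BB$. Neighbors satisfy $\tau_q\tau_p(q)=p$, so $\Gamma_B$ is transitive on $\overline B$ when $B$ is connected. Write $\Gamma=\Gamma_{\mathcal P}$.

**Lemma A.2.** *Any $x,y\in\mathcal P$ have a common neighbor in $\mathcal P$. Any two strings with a common neighbor in $\mathcal P$ have at least $D/\nu$ of them. Both claims allow the two strings to be equal.*

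*Proof.* The graph on $\mathcal P$ is connected. In an induced path $x,u,w,y$, the string $u+w\in\mathcal P$ is a neighbor of both ends, so the diameter is at most two. Neighbors $x,y$ have the common neighbor $x+y$, and no vertex is isolated. This proves the first claim.

For the second, consider the functions $w\mapsto(w\cdot\gamma x)(w\cdot\gamma y)$ on $\mathcal P$, for $\gamma\in\Gamma$. Their supports have equal size and, by transitivity, cover $\mathcal P$. They span a space of dimension at most $\nu$. The supports of a basis chosen among them still cover $\mathcal P$. ∎

We use the following classification. Let $B$ be a connected basis of an $\mathbb F_2$-space with an alternating form. Let $Q$ be the quadratic form with $Q(b)=1$ on $B$ and $Q(x+y)=Q(x)+Q(y)+x\cdot y$. Six members of $B$ are *of type $E_6$* if replacements $b\mapsto b+b'$, with $b\cdot b'=1$, turn their graph into the Dynkin diagram $E_6$. Their span is then nondegenerate.

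**Fact [16–19].** *If $B$ has a subset of type $E_6$, then $\overline B$ consists of all vectors outside the radical with $Q=1$. Otherwise $B$ can be identified with the edges of a connected loopless multigraph, with two edges being neighbors exactly when they share one endpoint.*

**Lemma A.3.** *Let $B$ be a connected set of at most $h$ strings with $\overline B=\mathcal P$.*

1. *Each $\tau_p$ with $p\in\mathcal P$ is a product of $O(h^2)$ transvections from $B$.*
2. *Either $D\ge|V|/4$, or $\mathcal P$ meets at most $h^2$ cosets of $V_0$.*

*Proof.* Work in the space $F$ with formal basis $B$ and the pulled-back form. The closure of this basis maps onto $\mathcal P$.

Call a vector *cheap* if $O(h)$ basis transvections produce it from a basis vector. Its own transvection then has length $O(h)$. The sum of the vertices of an induced path is cheap. For part 1, it suffices to join each member of the closure to a cheap vector by $O(h)$ transvections of cheap vectors.

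*Multigraph case.* There are at least three vertices. Let $\partial x$ be the set of vertices of odd degree in the edge set $x$. Then $x\cdot y=|\partial x\cap\partial y|\bmod2$, and each member of the closure has $|\partial x|=2$. Vectors with equal boundary differ by a radical vector. There are at most $\binom{h+1}2\le h^2$ boundaries, which proves part 2.

Fix a spanning tree. Its paths $t_{ab}$ are cheap. Each other edge $e$ has a fundamental cycle $z_e$, which lies in the radical. Every $t_{ab}+z_e$ is cheap, because at most two transvections of tree paths produce it from $e$. A member of the closure has the form $t_{ab}+\sum z_e$. For a third vertex $c$, the map $\tau_{t_{bc}}\tau_{t_{bc}+z_e}$ adds $z_e$ to such a vector. So the cycles can be removed one at a time.

*$E_6$ case.* Let $B_0$ be the six vectors and $F_0$ their span, so that $F=F_0\oplus F_0^\perp$. The form $Q$ takes each value on at least $27$ nonzero vectors of $F_0$. The closure therefore has density at least $27/64$ in $F$, and so does its image in $V$. This proves part 2.

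For $v\in B\setminus B_0$, take a shortest path from $v$ to $B_0$, and let $b_v$ be the sum of its vertices outside $B_0$. Each $b_v$ is cheap and has a neighbor in $B_0$. Together with $B_0$, these vectors form a basis. Let $y_v$ be the component of $b_v$ in $F_0^\perp$. By the Fact, the closure of $B_0\cup\{b_v\}$ contains every $w'+y_v$ with $0\ne w'\in F_0$ and $Q(w'+y_v)=1$. That closure is one orbit of size less than $128$, so all its members are cheap. The same holds for the closure of $B_0$.

Write a member of $\overline B$ as $x=w+\sum_{v\in X}y_v$ with $w\in F_0$. If $w=0$, then $x$ is a neighbor of some $b_v$, and applying $\tau_{b_v}$ makes $w\ne0$. Given $v\in X$, choose $w'\in F_0\setminus\{0,w\}$ with
$$Q(w')=1+Q(y_v),\qquad w\cdot w'=1+x\cdot y_v .$$
This is possible because a character sum gives at least $(64-8-8)/4=12$ solutions in $F_0$. Now $\tau_{w'+y_v}$ removes $v$ from $X$ and keeps the $F_0$-component nonzero. Repeating this ends in $\overline{B_0}$. ∎

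### A.3 Simulating Rotations with Few Layers

The available axes change from layer to layer, and $E$ may have exponential order. We therefore cannot simply repeat a generating set. We use an expansion argument in the style of [21].

Call $2n+\nu$ consecutive layers a *window*, and put $h=r(2n+\nu)$.

**Lemma A.4.** *The axes of each window are connected and have closure $\mathcal P$. There is $\ell_1=\mathrm{poly}(n,r)$ such that any $(k+1)(\ell_1+1)$ consecutive layers can realize any product of $k$ rotations with axes in $\mathcal P$, up to a phase and a Pauli factor on the left.*

*Proof.* Let $B_k$ be the set of axes in the first $k$ layers. Its span grows strictly until it is invariant under $E$, so $B_{2n}$ spans $V$. Since $|\Gamma|\le2^\nu$, we have $\Gamma_{B_{k+1}}=\Gamma_{B_k}$ for some $2n\le k\le2n+\nu$.

Each member of $B_{k+1}$ has a neighbor in the spanning set $B_k$. It lies in the orbit of that neighbor, and hence in $\overline{B_k}$. Thus $\overline{B_k}$ is invariant under $E$ and equals $\mathcal P$. A disconnected set would have disconnected closure. This proves the first claim for the first window, and the others are its images under powers of $E$.

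The group $\Gamma$ is generated by at most $\nu$ of the mutually conjugate involutions $\tau_p$. In a nontrivial irreducible representation of dimension $f$, the fixed spaces of these generators intersect trivially. Each therefore has codimension at least $f/\nu$. The average of $\tau_p$ over $\mathcal P$ is central, so it acts as a scalar at most $1-2/\nu$. Applied to the indicator of a set $C\subseteq\Gamma$ with $|C|\le|\Gamma|/2$, this gives
$$\mathbb E_p\,|C\tau_p\setminus C|\ge\frac2\nu\,|C|\Big(1-\frac{|C|}{|\Gamma|}\Big)\ge\frac{|C|}\nu .$$

The function $\gamma\mapsto|C\gamma\setminus C|$ is subadditive. By Lemma A.3, every window contains an axis $b$ with $|C\tau_b\setminus C|\ge|C|/O(\nu h^2)$.

Let $C$ be the set of actions obtainable so far with angles in $\{0,\pi/2\}$. It exceeds half of $\Gamma$ after $O(\nu^2h^2)$ windows. The product of two sets of that size is all of $\Gamma$. Hence any $\ell_1=\mathrm{poly}(n,r)$ consecutive layers realize every element of $\Gamma$.

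Suppose now that we have realized $Gg$, where $g$ is a product of rotations and $G$ is a Clifford unitary with action in $\Gamma$. To append $R_p(\alpha)$ to $g$, use $\ell_1$ layers to arrange that $G^\dagger bG=\pm p$, where $b$ is an axis of the following layer. Then $R_b(\pm\alpha)G=GR_p(\alpha)$. At the end, use $\ell_1$ more layers to make the action of $G$ trivial. Then $G$ is a Pauli string up to phase. ∎

### A.4 Steering Tangent Vectors into Unused Directions

Let $\sigma$ be admissible, with stabilizer $\Lambda\subseteq\mathbb F_2^{2n}$. Admissibility means $\Lambda\cap V_0=0$. After a Clifford change of basis, $\sigma=|0^n\rangle$.

For a string $p$, the operator $\varphi(p)$ is zero if $p\in\Lambda$. Otherwise it is, up to sign, one of
$$|u\rangle\langle0|+|0\rangle\langle u|,\qquad i\big(|u\rangle\langle0|-|0\rangle\langle u|\big),$$
where $u\ne0$ labels the coset $p+\Lambda$. These operators are orthogonal. We call the $D_\sigma$ of them that arise from $\mathcal P$ *directions*.

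The unitary problem is a special case. Let the ansatz act on one half of a maximally entangled stabilizer state on $2n$ qubits. This input is admissible, distinct members of $\mathcal P$ give distinct directions, and $K_\sigma=K$.

**Lemma A.5 (Degeneration).** *For any finite sequence of axes in $\mathcal P$, there is a sequence $\theta\to0$ along which $\operatorname{span}\{\varphi(v_k(\theta))\}$ has its generic dimension and converges to a span of directions. Likewise, $\operatorname{span}\{v_k(\theta)\}$ can be made to converge, with its generic dimension, to a span of members of $\mathcal P$.*

*Proof.* Let $\omega(\theta)$ be the exterior product of a generic basis chosen among the $\varphi(v_k(\theta))$. It is a nonzero analytic function. Let $\omega_0\theta^a$ be its lexicographically lowest Taylor term. Sending the variables to zero at successively separated scales gives $\omega(\theta)/\theta^a\to\omega_0$. So $\omega_0$ is decomposable and represents a limit subspace $A_0\subseteq\varphi(\mathfrak g)$ of the generic dimension.

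Consider the group generated by conjugation with $Z$-strings and by entrywise complex conjugation. Each element sends every string to plus or minus itself, and $R_q(\theta)$ to $R_q(\pm\theta)$. It therefore sends $\omega(\theta)$ to $\pm\omega(\pm\theta_1,\pm\theta_2,\dots)$, and $\omega_0$ to $\pm\omega_0$. Thus $A_0$ is invariant. The directions are joint eigenvectors with distinct characters, so $A_0$ is spanned by some of them.

The second claim is the maximally entangled case. ∎

The next lemma is the main step. The number of rotations it uses does not depend on the number $b$ of strings being steered.

**Lemma A.6 (Steering).** *Put $c=640\,n\nu h^2$. Let $S\subseteq\mathcal P$ have $b\ge1$ members, and let $\mathcal Z$ be a nonempty set of directions. Suppose that $b=1$ or $|\mathcal Z|\ge cb^4$. Then there is a product $g$ of at most $(2n+4)\nu$ rotations with axes in $\mathcal P$ such that the vectors $\varphi(g^\dagger sg)$, $s\in S$, have linearly independent projections onto $\operatorname{span}\mathcal Z$.*

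*Proof.* If $w\in\mathcal P$ is a common neighbor of $s,z\in\mathcal P$, then $s+w$ and $w+z$ lie in $\mathcal P$, and
$$\tau_{w+z}\,\tau_{s+w}(s)=z. \tag{2}$$
With Lemma A.2, this settles $b=1$.

Now assume $|\mathcal Z|\ge cb^4$. Let $\kappa$ be the largest number of members of $\mathcal P$ in one coset of $\Lambda$, and put $M=D/\kappa$.

In the first case of Lemma A.3(2), we have $\kappa\le|V\cap\Lambda|$ and $D_\sigma\le2|V|/|V\cap\Lambda|$, so $M\ge D_\sigma/8$. In the second case, admissibility gives $\kappa\le h^2$, so $M\ge D_\sigma/h^2$. In both cases
$$M\ge\frac{|\mathcal Z|}{8h^2}\ge80\,n\nu b^4. \tag{3}$$

*Step 1: separate $S$ modulo $\Lambda$.* Apply $2n\nu$ transvections with independent uniform axes in $\mathcal P$. Consider $x=s+s'$ for distinct $s,s'\in S$. If $x\in V_0$, it stays fixed and is not in $\Lambda$.

Otherwise, by Lemma A.2, each step moves it with probability at least $1/\nu$. The probability that a given step moves it to a point of $\Lambda$ is at most $1/M$. It therefore ends in $\Lambda$ with probability at most
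$$e^{-2n}+2n\nu/M\le3n\nu/M,$$
where we used $M\le4^n$. By (3) and a union bound, some choice puts the members of $S$ in distinct cosets of $\Lambda$. Replace $S$ by this image.

*Step 2: give each string its own coset.* We use linear hashing [22]. Let $J$ be a power of two with $b^2\le J<2b^2$. Let $\pi:\mathbb F_2^{2n}\to\mathbb F_2^{\log_2J}$ be a uniformly random linear map vanishing on $\Lambda$. By pairwise independence and Chebyshev's inequality, a set meeting $y$ cosets of $\Lambda$ misses $\ker\pi$ with probability at most $J/y$.

Choose $Y\subseteq\mathcal P$ consisting of $4bJ$ strings in distinct cosets of $\Lambda$, with directions in $\mathcal Z$. This is possible because $|\mathcal Z|\ge16b^3$. Consider three bad events.

- Two members of $S$ have the same image. This has probability less than $1/2$.
- Some $s\in S$ shares its image with no member of $Y$. This has probability at most $bJ/|Y|=1/4$.
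- Some $(s,z)\in S\times Y$ has $\pi(s)=\pi(z)$, but no common neighbor in $\mathcal P$ has this image.

To bound the third, condition on $\pi(s+z)=0$. Then $\pi$ is uniform among maps vanishing on $\Lambda+\langle s+z\rangle$. By Lemma A.2, the common neighbors meet at least $M/(2\nu)$ cosets of this subspace. The conditional probability of failure is therefore at most $2\nu J/M$. For fixed $s$ we have $\sum_{z\in Y}\Pr[\pi(z)=\pi(s)]\le1+4b\le5b$. By (3), the third event has probability at most $10\nu b^2J/M\le1/4$.

Fix $\pi$ avoiding all three events, and put $W=\ker\pi$. The cosets $s+W$ are distinct. By (2), each $s$ is carried to some $z_s\in Y\cap(s+W)$ by two transvections with axes in $\mathcal P\cap W$.

*Step 3: use one word for all cosets.* We use the cube construction of [20]. Choose $a_1,a_2,\dots\in\mathcal P\cap W$ for as long as the $2^k$ ordered subproducts of $\tau_{a_1},\dots,\tau_{a_k}$ remain distinct. The process stops with $k\le\nu$. Let $C$ be the final set of subproducts.

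For each $p\in\mathcal P\cap W$, maximality gives $C\cap C\tau_p\ne\emptyset$, so $\tau_p\in C^{-1}C$. Hence every product of two such transvections is a subproduct of the word $(a_k\cdots a_1a_1\cdots a_k)^2$. Let $u(\alpha)$ be the product of rotations along this word, with independent angles.

Let $f_{s,s'}(\alpha)$ be the component of $\varphi(u^\dagger s'u)$ along $\varphi(z_s)$. The operator $u^\dagger s'u$ involves only strings in $s'+W$, and $W\supseteq\Lambda$. So $f_{s,s'}$ vanishes identically when $s\ne s'$.

For each $s$, some choice of angles in $\{0,\pi/2\}$ gives $u^\dagger su=\pm z_s$. Hence each $f_{s,s}$ is a nonzero analytic function, and at a generic $\alpha$ all of them are nonzero together. The matrix $(f_{s,s'})$ is then invertible. Take $g$ to be the unitary of Step 1 times $u(\alpha)$. ∎

**Lemma A.7 (Gain).** *There is $\ell_0=\mathrm{poly}(n,r)$ with the following property. Let $d=D_\sigma-K_\sigma(L)>0$ and $1\le b\le K(\ell)$. If $b=1$ or $d\ge cb^4$, then*
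$$K_\sigma(L+\ell_0+\ell)\ge K_\sigma(L)+b .$$

*Proof.* Put $\ell_0=((2n+4)\nu+1)(\ell_1+1)$. Apply Lemma A.5 to the first $L$ layers. This gives a span $A_0$ of $K_\sigma(L)$ directions. Let $\mathcal Z$ consist of the other $d$ directions.

Apply the operator version of Lemma A.5 to the last $\ell$ layers, taken as a circuit by themselves. The limit is spanned by $K(\ell)$ strings. Let $S$ consist of $b$ of them.

Choose $g$ by Lemma A.6, and realize it in the middle $\ell_0$ layers by Lemma A.4. The Pauli factor changes only the signs of the operators $g^\dagger sg$.

As the outer angles tend to zero along the chosen sequences, the unitary of the first $L$ layers tends to the identity. The tangent spaces of the two outer parts therefore converge to $A_0$ and, at the level of operators, to a space containing $g^\dagger Sg$. By lower semicontinuity of rank, nearby points have rank at least
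$$\dim\big(A_0+\operatorname{span}\varphi(g^\dagger Sg)\big)=K_\sigma(L)+b .\qquad∎$$

From now on we take $c$ and $\ell_0$ to be their values for $2n$ qubits, so that Lemma A.7 also applies to $K$.

### A.5 Theorem 3.1: The Growth Law

*Connected ansatzes.* Lemma A.7 gives (1) with $d_0=c(r^2\ell_0)^4$. Lemma A.1 then gives part 1. The case $b=1$ of Lemma A.7 shows that $K$ eventually equals $D$.

*Additivity.* Split the set of all axes into the components of its graph. The isolated axes are the central ones. Closures of different components commute elementwise. They are disjoint, because every member of the closure of a nontrivial component has a neighbor in that closure. Each tangent operator lies in the span of its own closure and depends only on the angles of its own component. Hence ranks add over components.

*Central positions.* These contribute the number of distinct central axes in the first $L$ layers. Conjugation by $E$ permutes the central axes in cycles. We are counting a union of arcs of length $L$ that start at the central $p_j$. Its size is exactly $\sum_j\min\{L,D_j\}$, because $D_j$ is the distance to the next starting point and repeated starting points have capacity zero. Take $K_j=\min\{L,D_j\}$ and $\rho_j=1$.

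*Other blocks.* The axes of a noncentral block form $e$ components, which $E$ permutes cyclically. Each component contains an anticommuting pair, and different pairs commute, so $e\le n$. Each closure has size $D_i/e$.

The rotations in one component form a connected layered ansatz. Its period is $e$ layers, its Clifford part is $E^e$, and it has at most $r$ rotations per period. Let $K'$ be its rank function and $\rho_i$ its rate. The other components are time shifts of this one, so each has rank within $2r$ of $K'(\lfloor L/e\rfloor)$. Summing over the components gives
$$|K_i(L)-\min\{\rho_iL,D_i\}|\le\Delta_1$$
for an integer $\Delta_1=\mathrm{poly}(n,r)$. It also shows that $K_i$ eventually equals $D_i$.

*Parts 2 and 3.* A noncentral block is itself a layered ansatz, so its increments $\delta_L$ are nonincreasing. If $\delta_L\ge\rho_i+1$, then $K_i(L)\ge(\rho_i+1)L$, which forces $L\le\Delta_1$.

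Suppose next that $\rho_i(L+2\Delta_1)\le D_i$. The $2\Delta_1+1$ increments starting with $\delta_L$ have sum at least
$$\rho_i(2\Delta_1+1)-2\Delta_1>(\rho_i-1)(2\Delta_1+1).$$
Hence $\delta_L\ge\rho_i$, which proves part 2.

Finally, $K_i(\lceil D_i/\rho_i\rceil)\ge D_i-\Delta_1$, and by concavity every increment before saturation is positive. This proves part 3, with $\Delta=2\Delta_1+1$. Parts 1 and 3 give the claim about the least saturating depth. ∎

### A.6 Theorem 3.2: The Fisher Rank

The upper bound follows from $K_\sigma\le\min\{K,D_\sigma\}$. The function $K_\sigma$ need not be concave, so for the lower bound we iterate Lemma A.7.

For $b\le D$ we have $K(\lceil b/\rho\rceil)\ge b-\Delta_1$. Since $K$ grows strictly until it saturates, $K(\lceil b/\rho\rceil+\Delta_1)\ge b$. A gain of $b$ in Lemma A.7 therefore costs at most $b/\rho+\Delta_2$ layers, where $\Delta_2=\ell_0+\Delta_1+1$.

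Fix an integer target $x\le D_\sigma$ and start at depth zero. While the current rank falls short of $x$ by $y>0$, apply Lemma A.7 with
$$b=\max\{1,\lfloor(y/c)^{1/4}\rfloor\}.$$
This is allowed because $y\le d$. We have $\frac12(y/c)^{1/4}\le b\le y$, so
$$y^{3/4}-(y-b)^{3/4}\ge\tfrac34\,b\,y^{-1/4}\ge\tfrac38c^{-1/4}.$$
There are thus at most $3c^{1/4}x^{3/4}$ rounds, and their values of $b$ sum to at most $x$. The rank reaches $x$ by depth
$$x/\rho+3c^{1/4}\Delta_2\,x^{3/4}.$$

Taking $x=D_\sigma$ proves the saturation claim. Taking $x=\min\{\rho L,D_\sigma\}$ gives a depth that exceeds $L$ by at most $3c^{1/4}\Delta_2x^{3/4}$. Removing a layer loses at most $r$ dimensions, so the lower bound follows after enlarging $\Delta$. ∎

### A.7 Corollary 3.1: Uniform Deletion

Call a rotation *redundant* if its tangent operator is generically in the span of the earlier ones. By Theorem 3.1(2), the $\Delta$-th layer has exactly $r-\rho$ redundant rotations. Shifting these linear relations in time shows that the same positions are redundant in all later layers.

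The Zariski closure of the set reached by a prefix of the circuit is irreducible, since that set is a polynomial image of a torus. Its dimension is the generic rank. Appending a redundant rotation gives an irreducible variety that contains the previous one and has the same dimension. The two varieties are therefore equal, and deleting the rotation does not change the closure for the whole circuit.

Delete the chosen rotations from last to first, so that each deletion leaves the earlier prefixes intact. Both $K$ and $K_\sigma$ depend only on the closure, so they are unchanged. At depth $L$, at most $\rho L+r\Delta$ parameters remain. The two theorems now give the stated counts. ∎

### A.8 Proposition 3.1: Arbitrary Gates

Put $D=N^2-1$ and $\ell=r\ell_0$. Split the circuit into parts of $L$, $\ell_0$ and $\ell$ layers. Let $A$ be a generic tangent space of the first part, expressed at its output. Let $B_1,\dots,B_b$ be a Hilbert–Schmidt orthonormal basis of a generic tangent space of the last part, expressed at its input. Here $b=K(\ell)\le r^2\ell_0$.

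Let $\Pi$ project the traceless Hermitian matrices onto $A^\perp$, and put $\mu=(D-K(L))/D$. For a middle unitary $g$, define
$$G_{ij}(g)=\langle g^\dagger B_ig,\ \Pi(g^\dagger B_jg)\rangle .$$
If $G(g)$ is invertible for some reachable $g$, then $K(L+\ell_0+\ell)\ge K(L)+b$.

By Schur's lemma, the Haar mean of $G$ is $\mu I$. Each entry is $4$-Lipschitz in the Hilbert–Schmidt metric. A $1$-Lipschitz function on $SU(N)$ has variance $O(1/N)$ [25], so the same holds for each entry.

The square $(G_{ij}-\mu\delta_{ij})^2$ is the pairing of $(\Pi-\mu)^{\otimes2}$, which has Hilbert–Schmidt norm at most $D$, with the image of a unit vector under $\operatorname{Ad}(g^\dagger)^{\otimes4}$. Replacing Haar measure by the given measure therefore changes its mean by at most $DN^{-3}$. Thus
$$\mathbb E\,\|G-\mu I\|_{\mathrm{HS}}^2=O(b^2/N).$$
Some reachable $g$ makes $G$ invertible once $\mu\ge Cb/\sqrt N$, for an absolute constant $C$. This is (1) with $d_0=O(r^2\ell_0N^{3/2})$, and Lemma A.1 completes the proof. ∎
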